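# Deterministic Online $k$-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online $k$-means, a learner announces $k$ centers before each point arrives and pays the squared distance from the point to the nearest center. A randomized learner can match the best fixed centers up to a sublinear term, while the deterministic rule Follow The Leader cannot. We ask what multiple of the optimal loss the best deterministic learner can guarantee. The answer is exactly $k$, for every $k$ on the line and for every $k\ge 3000$ in all dimensions. With $m\ge k$ centers the answer is $m/(m-k+1)$, the ratio familiar from paging. We prove this on the line, and in all dimensions once the ratio exceeds an absolute constant. In fixed dimension our algorithm runs in polynomial time, even when $k$ is part of the input. Its main ingredient is a sharp rounding theorem, which also extends Jensen's inequality from random points to random sets of $k$ points.

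## 1 Introduction

A clustering that serves arriving data has to be chosen before the data are seen. In the online $k$-means problem, the learner chooses a set $C_t$ of $k$ centers at time $t$, then receives $x_t\in[0,1]^d$ and pays $\ell(C_t,x_t)=\min_{c\in C_t}\|x_t-c\|^2$. Its total loss and its benchmark are
$$L_T=\sum_{t=1}^T\ell(C_t,x_t),\qquad \mathrm{OPT}=\min_{|C|\le k}\sum_{t=1}^T\ell(C,x_t).$$
The quantity $L_T-\alpha\,\mathrm{OPT}$ is the *$\alpha$-regret*.

Cohen-Addad, Guedj, Kanade and Rom [5] obtain sublinear expected regret, and a faster algorithm with sublinear $(1+\varepsilon)$-regret. Both algorithms sample their centers using the Multiplicative Weights Update Algorithm (MWUA). The one deterministic rule they study, Follow The Leader (FTL), has linear regret.

This leaves a question between their positive and negative results: *what is the least $\alpha$ for which sublinear $\alpha$-regret is possible without randomness?* The same question arises whenever the centers are public and the next point may depend on them, since sampling then gives no protection.

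### 1.1 Our Contributions

We allow the learner $m\ge k$ centers, while the benchmark keeps $k$. Let $\alpha^*(k,m,d)$ be the infimum of the factors $\alpha$ for which some deterministic learner, given $T$, has $\alpha$-regret at most $o(T)$ on all streams. Put
$$s=m-k+1,\qquad \gamma=m/s .$$
In the original problem $m=k$, and so $\gamma=k$.

- We show that $\alpha^*=\gamma$ in each of three cases:
$$\text{(a) } d=1,\qquad \text{(b) } m=k\ge3000,\qquad \text{(c) } \gamma\ge\gamma_0 .$$
Cases (b) and (c) hold in every dimension. Here $\gamma_0$ is an absolute constant, so case (c) allows a number of spare centers proportional to $k$. We take $\gamma_0=10^{20}$ and have not optimized either threshold.
- For all parameters, $\gamma\le\alpha^*\le 2(m+1)/s$. In particular, every deterministic learner with $k$ centers, FTL included, has linear $\alpha$-regret for every $\alpha<k$.
- The upper bounds are attained, with an additive term of order $\sqrt{T\log T}$, by algorithms whose running time has no $k$ in the exponent. For comparison, the offline problem is NP-hard already in the plane [15].
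- We prove a $k$-point Jensen inequality. Suppose that $d=1$ or $k\ge3000$. For every random set $S$ of $k$ points in $\mathbb R^d$ there is a fixed set $C$ of at most $k$ points with
$$\operatorname{dist}(x,C)^2\le k\;\mathbb E\operatorname{dist}(x,S)^2\qquad\text{for all }x\in\mathbb R^d,$$
and the factor $k$ is optimal.

### 1.2 Related Work

The model is due to Dasgupta [7], and the regret bounds that we start from are those of [5]. Gogate, Lu, Woodruff and Zhou [10] reduce the number of experts by random projection. Their algorithm is randomized, and its guarantee is for streams independent of the projection.

Fotakis, Piliouras and Skoulakis [9] come closest to our question. For a finite metric space and a loss that is a norm of the connection distances, they give a deterministic learner with factor $6k$ and a lower bound of $k+1$. They learn a fractional solution and round it greedily before the clients arrive. We follow this two-stage scheme, and Theorem 2.2 and the first part of Theorem 2.5 adapt their arguments. What is new here is a rounding that loses nothing against the lower bound. Their lower bound does not carry over to Euclidean $k$-means, where a center may be placed between two data points.

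Hebbar, Ge, Kumar and Panigrahi [12] study sequences of $k$-median instances in a metric space that is revealed gradually. They show that the deterministic factor is $\Theta(k)$, again by greedy rounding. Coester, Huang and Mitzenmacher [6] charge for moving the centers and obtain deterministic $O(k)$-competitive algorithms on the line. We know of no earlier determination of the exact factor for $k$-means, or of its leading constant.

Sleator and Tarjan [16] showed that $m/(m-k+1)$ is the optimal deterministic ratio for paging with $m$ pages against $k$. As in their lower bound, our adversary always requests something that the learner has left uncovered.

Several of our tools come from offline clustering. Grouping points in order of fractional cost goes back to Lin and Vitter [14] and Charikar, Guha, Tardos and Shmoys [3]. Our certificates are weighted solutions of the facility location dual used by Jain and Vazirani [13]. Ahmadian, Norouzi-Fard, Svensson and Ward [1] exploited Euclidean geometry in that dual. The fractional loss is the squared *distance to a measure* of Chazal, Cohen-Steiner and Mérigot [4].

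## 2 Basic Results

### 2.1 Preliminaries and Notation

Balls $B(y,r)$ are closed, and $a_+=\max(a,0)$. A set *pierces* a family of balls if it meets every ball of the family. Running times count operations on real numbers, including square roots and exponentials. We assume $T\ge2$. Proofs are in the appendices.

A *fractional solution* is a nonnegative measure $\mu$ of total mass $k$ on $\mathbb R^d$. Its loss at $x$ is
$$F_\mu(x)=\sup_{b\ge0}\Big(b-\int\big(b-\|x-z\|^2\big)_+\,d\mu(z)\Big).\tag{1}$$
This is the dual expression for the cost of serving $x$ from the nearest unit of mass. We will use only the formula. For a nonempty finite multiset $S$ and any $b\ge 0$, keeping only the term of the nearest point gives
$$b-\sum_{z\in S}\big(b-\|x-z\|^2\big)_+\le\ell(S,x).\tag{2}$$

An *$\alpha$-instance* is a finite family of balls $B(y)=B(y,\rho(y))$, $y\in Y$, such that some fractional solution $\mu$ satisfies
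$$\rho(y)^2>\alpha F_\mu(y)\qquad\text{for all }y\in Y.$$
We call $\alpha\ge1$ *admissible* if every $\alpha$-instance can be pierced by $m$ points.

### 2.2 Lower Bound

The adversary uses $m+1$ locations on a line, with rapidly growing gaps. A center placed between two of them is then of almost no use.

**Theorem 2.1.** *Let $m\ge k\ge1$, $d\ge1$ and $0\le\alpha<\gamma$. Every deterministic learner with $m$ centers has worst-case $\alpha$-regret $\Omega(T)$. So does every randomized learner if $x_t$ may depend on $C_t$.*

### 2.3 MWUA with Fractional Centers

For the upper bounds we run MWUA over single grid points and read its weights as a fractional solution. Let $G=\{0,1/T,\dots,1\}^d$ and $\eta=d^{-1}\sqrt{8\ln|G|/T}$.

> **Algorithm 1: Deterministic $\alpha$-regret minimization.** For $t=1,\dots,T$:
>
> 1. Let $\mu_t$ be the measure of mass $k$ on $G$ with $\mu_t(z)\propto\exp\big(\eta\sum_{\tau<t}g_\tau(z)\big)$.
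> 2. Find at most $m$ points that pierce the balls with centers $y\in G$ and squared radii $\alpha F_{\mu_t}(y)+1/T$. Play their projections onto $[0,1]^d$.
> 3. Receive $x_t$ and let $\hat x_t$ be a nearest grid point.
> 4. Let $b_t\in[0,d]$ attain the supremum in (1) for $F_{\mu_t}(\hat x_t)$, and set $g_t(z)=(b_t-\|\hat x_t-z\|^2)_+$.

**Theorem 2.2.** *If $\alpha$ is admissible, Algorithm 1 guarantees*
$$L_T\le\alpha\,\mathrm{OPT}+O\big(\alpha k\sqrt{d^3T\log T}\big).$$

### 2.4 Certificates and Greedy Rounding

To prove that a factor is admissible, we show that balls which are hard to pierce force $\mu$ to have mass greater than $k$. A *certificate* is a nonempty finite family of triples $(y,q_y,b_y)$, with $y\in Y$ and $q_y,b_y>0$, such that
$$\sum_y q_y\big(b_y-\|y-z\|^2\big)_+\le1\qquad\text{for all }z\in\mathbb R^d.$$
Its *value* in an $\alpha$-instance is $\sum_yq_y\big(b_y-\rho(y)^2/\alpha\big)$.

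**Lemma 2.3.**

1. *Every certificate in an $\alpha$-instance has value less than $k$.*
2. *The union of two certificates is a certificate, provided that $\|y-y'\|^2\ge b_y+b_{y'}$ for every $y$ in the first and every $y'$ in the second.*

A single triple $(y,1/w,w)$ is a certificate. Joining such triples one at a time gives the following.

**Corollary 2.4.** *Let $y_1,\dots,y_n$ be points of an $\alpha$-instance, and let $w_1,\dots,w_n>0$ satisfy $\|y_i-y_j\|^2\ge w_i+w_j$ for $i\ne j$. Then*
$$n-\frac1\alpha\sum_{i=1}^n\frac{\rho(y_i)^2}{w_i}<k .$$

This is enough to analyze greedy rounding and to settle the line.

**Theorem 2.5.** *The factor $2(m+1)/s$ is admissible in every dimension. The factor $\gamma$ is admissible when $d=1$. In both cases a greedy algorithm finds the piercing set.*

## 3 Optimal Approximate Regret

In any dimension, a $\gamma$-instance contains no $m+1$ pairwise disjoint balls. On the line this implies that $m$ points pierce it. In higher dimensions a family of balls can need more piercing points than it has disjoint members, so a different argument is required. Our rounding has three components.

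1. Nearly equal balls are grouped into *classes*. The balls of a class have a large common intersection, its *core* (Section 3.1).
2. Classes with intersecting cores are paired, and each pair shares a center. If this uses too many centers, there are exactly $m+1$ classes and their cores are disjoint (Section 3.2).
3. In that case one class gives up its center, and all the other centers move toward it (Section 3.3).

The classes and the points $c_{ij}$ used below are defined in Section 3.1.

> **Algorithm 2: Piercing a $\gamma$-instance.**
>
> 1. Form the classes $A_1,\dots,A_n$ and their cores $D_1,\dots,D_n$.
> 2. Take a maximal matching in the intersection graph of the cores. Let $p$ be its number of edges.
> 3. If $n-p\le m$, return a common point of each matched pair of cores and a point of each unmatched core.
> 4. Otherwise, return one of the sets $C^{(j)}=\{c_{ij}:i\ne j\}$, $3\le j\le n$, that pierces all the balls.

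**Theorem 3.1.** *In each of the cases (a), (b) and (c), the factor $\gamma=m/(m-k+1)$ is admissible and $\alpha^*(k,m,d)=\gamma$. Algorithm 1 achieves*
$$L_T\le\gamma\,\mathrm{OPT}+O\big(\gamma k\sqrt{d^3T\log T}\big)$$
*with $T^{O(d^2)}$ operations per round.*

### 3.1 Classes and Cores

Fix a $\gamma$-instance. Let $\delta=1/13$ in case (b), let $\delta=10^{-8}$ in case (c), and put $\beta=1-\delta$.

Scan $Y$ in order of nondecreasing radius, maintaining a list of *heads* $u_1,u_2,\dots$ with radii $\rho_i=\rho(u_i)$. If no head lies within $\delta\rho(y)$ of the current point $y$, then $y$ becomes the head of a new class. Otherwise choose such a head $u_i$. Add $y$ to its class $A_i$ if $\rho(y)\le\rho_i/\beta$, and discard $y$ if not.

The ball of a discarded point contains $B(u_i)$, because $\|y-u_i\|+\rho_i\le(\delta+\beta)\rho(y)$. It therefore suffices to pierce the balls of the class members. By construction, $\rho_1\le\dots\le\rho_n$ and
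$$\|u_i-u_j\|>\delta\max(\rho_i,\rho_j)\qquad(i\ne j),\tag{3}$$
$$\rho_i\le\rho(y)\le\rho_i/\beta,\qquad\|y-u_i\|\le\delta\rho(y)\qquad(y\in A_i).\tag{4}$$
The *core* $D_i=\bigcap_{y\in A_i}B(y)$ is convex. From (4) and $u_i\in A_i$ we get
$$B(u_i,\beta\rho_i)\subseteq D_i\subseteq B(u_i,\rho_i).$$
Hence disjoint cores $D_i,D_j$ have $\|u_i-u_j\|>\beta(\rho_i+\rho_j)$. We define
$$c_{ij}=u_i+\beta\rho_i\frac{u_j-u_i}{\|u_j-u_i\|}\in D_i .$$
This point serves all of class $i$, and it is substantially closer to class $j$ than the members of class $i$ are.

**Lemma 3.2.** *If $D_i\cap D_j=\emptyset$, $y\in A_j$ and $y'\in A_i$, then $\|y-y'\|\ge\|y-c_{ij}\|+\frac56\rho_i$.*

### 3.2 Counting the Classes

Each class accounts for most of a unit of the mass of $\mu$. A matched pair thus accounts for much more than one unit while using only one center. If $n-p>m$, there is too little mass to allow this.

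**Lemma 3.3.** *In cases (b) and (c), if $n-p>m$, then $n=m+1$ and the cores are pairwise disjoint.*

Replacing a class by its head loses $O(\delta/\gamma)$ in the value of a certificate. When $m=k$, the total loss is a small constant. When there are many spare centers it is too large, and we use the next lemma to remove it. The lemma is purely geometric and does not involve $\mu$.

**Lemma 3.4.** *Let $\delta=10^{-8}$. Take any $n$ finite classes of balls, each containing its head and satisfying (4), whose cores are pairwise disjoint. There are $y_j\in A_j$ and $w_j>0$ such that*
$$\|y_i-y_j\|^2\ge w_i+w_j\quad(i\neq j),\qquad\frac{\rho(y_j)^2}{w_j}\le2,\qquad\sum_{j=1}^n\frac{\rho(y_j)^2}{w_j}\le n .$$

### 3.3 Removing the Last Center

Suppose that $m+1$ disjoint cores remain and that every $C^{(j)}$ fails. Each failure exposes a ball of class $j$, which contributes $1-1/\gamma$ to a certificate. Even $m+1$ such contributions add up to only $k-1/\gamma$. We recover the missing $1/\gamma$ by treating the two smallest classes together.

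**Lemma 3.5.** *Suppose that some balls of a $\gamma$-instance have no common point. Then there are a probability distribution $\pi$ on their centers, with mean $c$, and a number $\lambda>1$ such that $\|y-c\|=\lambda\rho(y)$ on the support of $\pi$. With $V=\sum_y\pi_y\rho(y)^2$, the triples*
$$\big(y,\ \pi_y/V,\ V+\rho(y)^2\big),\qquad\pi_y>0,$$
*form a certificate of value $2-1/\gamma$.*

**Lemma 3.6.** *If $n=m+1\ge3$ and the cores are pairwise disjoint, then $C^{(j)}$ pierces the instance for some $j\ge3$.*

### 3.4 Geometric Consequences

For a single random point $Z$, Jensen's inequality says that $\|x-\mathbb EZ\|^2\le\mathbb E\|x-Z\|^2$ for every $x$. Admissibility gives the analogue for random sets.

**Corollary 3.7.** *Let $S$ be a random multiset of $k$ points in $\mathbb R^d$ with $\mathbb E\,\ell(S,0)<\infty$. In cases (a), (b) and (c), there is a set $C$ of at most $m$ points with $\ell(C,x)\le\gamma\,\mathbb E\,\ell(S,x)$ for all $x\in\mathbb R^d$. No smaller factor works for all $S$.*

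Removing the threshold in case (c) altogether would have a strong consequence for sphere coverings. Let $\theta_d$ be the least density of a covering of $\mathbb R^d$ by equal balls. The best upper bound we know of is Dumer's $(\frac12+o(1))d\ln d$ [8].

**Proposition 3.8.** *For $d\ge2$,*
$$\liminf_{k\to\infty}\alpha^*(k,dk,d)\ge(\theta_d/d)^{2/d}.$$
*Consequently, if $\alpha^*=\gamma$ held for all $k$, $m$ and $d$, then $\theta_d\le2d$.*

## 4 Discussion

Giving up randomness in online $k$-means multiplies the achievable loss by exactly $k$ once $k\ge3000$. The worst streams lie on a line, so additional dimensions do not help the adversary.

For $m=k$, $2\le k<3000$ and $d\ge2$, we have shown only that $k\le\alpha^*\le2k+2$. We expect the lower bound to be the truth. The first open case asks whether every random pair of points in the plane satisfies the Jensen inequality above with factor $2$.

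With many spare centers, Proposition 3.8 ties the exact factor to the density of sphere coverings. A further question is whether the factor $k$ can be attained in time polynomial in the dimension as well.

## References

[1] S. Ahmadian, A. Norouzi-Fard, O. Svensson and J. Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. FOCS, 2017.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] M. Charikar, S. Guha, É. Tardos and D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. STOC, 1999.

[4] F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics* 11, 2011.

[5] V. Cohen-Addad, B. Guedj, V. Kanade and G. Rom. Online $k$-means clustering. AISTATS, 2021. arXiv:1909.06861.

[6] C. Coester, Y. Huang and M. Mitzenmacher. Competitive online clustering with movement cost. arXiv:2610.22824, 2026.

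[7] S. Dasgupta. Course notes for CSE 291, Topics in Unsupervised Learning. UC San Diego, 2008.

[8] I. Dumer. Covering spheres with spheres. *Discrete & Computational Geometry* 38, 2007.

[9] D. Fotakis, G. Piliouras and S. Skoulakis. Efficient online learning for dynamic $k$-clustering. ICML, 2021. arXiv:2106.04336.

[10] N. Gogate, A. Lu, D. P. Woodruff and S. Zhou. Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216, 2026.

[11] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38, 1985.

[12] A. Hebbar, R. Ge, A. Kumar and D. Panigrahi. Learning-augmented algorithms for $k$-median via online learning. arXiv:2603.18157, 2026.

[13] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* 48, 2001.

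[14] J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. *Information Processing Letters* 44, 1992.

[15] M. Mahajan, P. Nimbhorkar and K. Varadarajan. The planar $k$-means problem is NP-hard. *Theoretical Computer Science* 442, 2012.

[16] D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28, 1985.

## A Proofs of Results from Section 2

### A.1 Lower Bound

*Proof of Theorem 2.1.* Choose $M\ge4$ so large that $\gamma'=\gamma(1-3/M)^2$ exceeds $\alpha$. On the first coordinate axis take the points $a_0=0$ and $a_i=M^{i-m}$ for $1\le i\le m$. Give them the radii $r_0=a_1/M$ and $r_i=(1-3/M)a_i\ge r_0$. For $i\ge1$, the ball $B(a_i,r_i)$ projects onto the axis inside $[3a_i/M,\,2a_i]$. So the $m+1$ balls are pairwise disjoint.

In each round one of these balls contains no point of $C_t$, and the adversary presents its center. If $a_i$ is presented $n_i$ times, then
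$$L_T\ge\sum_{i=0}^mn_ir_i^2\ge r_0^2T .$$
Consider the fixed solution consisting of $a_0$ and the $k-1$ other points with the largest values of $n_ia_i^2$. It can serve the remaining $s$ locations from $a_0$, so
$$\mathrm{OPT}\le\frac sm\sum_{i=1}^mn_ia_i^2\le\frac{L_T}{\gamma'} .$$
Thus $L_T-\alpha\,\mathrm{OPT}\ge(1-\alpha/\gamma')r_0^2T$. The argument applies to every realization of a randomized learner. Against a deterministic learner the stream can be computed in advance. ∎

### A.2 MWUA

*Proof of Theorem 2.2.* All squared distances in the box are at most $d$, and $\mu_t$ has mass $k\ge1$. So the expression in (1) is nonincreasing for $b\ge d$, and a maximizer $b_t\in[0,d]$ exists. The gains $g_t(z)$ lie in $[0,d]$.

For such gains and our choice of $\eta$, the exponential weights bound [2, Theorem 2.2] states that every $z\in G$ satisfies
$$\sum_tg_t(z)-\frac1k\sum_t\int g_t\,d\mu_t\le d\sqrt{T\ln|G|/2}.$$
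Let $S$ be a multiset of $k$ optimal centers in the box, each rounded to a nearest grid point. Summing the bound over $z\in S$ and using (2) gives
$$\sum_tF_{\mu_t}(\hat x_t)=\sum_t\Big(b_t-\int g_t\,d\mu_t\Big)\le\sum_t\ell(S,\hat x_t)+kd\sqrt{T\ln|G|/2}.$$
Rounding one of two points of the box to the grid changes their squared distance by at most $d/T$. Hence $\sum_t\ell(S,\hat x_t)\le\mathrm{OPT}+2d$.

Projection onto the box does not increase distances to grid points. Therefore
$$\ell(C_t,x_t)\le\alpha F_{\mu_t}(\hat x_t)+(1+d)/T.$$
Summing over $t$ and using $\ln|G|=d\ln(T+1)$ proves the theorem. ∎

### A.3 Certificates and Greedy Rounding

*Proof of Lemma 2.3.* By (1),
$$b_y-\rho(y)^2/\alpha<b_y-F_\mu(y)\le\int(b_y-\|y-z\|^2)_+\,d\mu(z).$$
Multiply by $q_y$ and sum. The resulting integrand is at most $1$ and $\mu$ has mass $k$, which proves the first part.

For the second part, fix the point $z$ at which the condition is to be checked, and translate it to the origin. In each certificate keep only the triples with $b_y>\|y\|^2$. If either has none left, there is nothing to prove. Otherwise, for the kept triples of the first certificate put
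$$Q=\sum q_y,\qquad v=\sum q_y\,y,\qquad H=\sum q_y(b_y-\|y\|^2),$$
and define $Q',v',H'$ in the same way for the second. We must show that $H+H'\le1$.

The certificate condition at the point $v/Q$ gives
$$1\ge\sum q_y(b_y-\|y-v/Q\|^2)=H+\|v\|^2/Q.$$
So $\|v\|^2\le Q(1-H)$, and likewise $\|v'\|^2\le Q'(1-H')$. Now multiply $\|y-y'\|^2\ge b_y+b_{y'}$ by $q_yq_{y'}$ and sum over the kept pairs. This yields
$$Q'H+QH'\le-2\langle v,v'\rangle\le\|v\|^2+\|v'\|^2\le Q(1-H)+Q'(1-H').$$
Rearranging, $(Q+Q')(H+H')\le Q+Q'$. ∎

*Proof of Theorem 2.5.* Let $\alpha=2(m+1)/s$. Scan $Y$ by nondecreasing radius, and select a point whenever its ball contains no point selected earlier. The selected points pierce the instance. Any two of them satisfy $\|y-y'\|^2>\frac12\rho(y)^2+\frac12\rho(y')^2$. If $m+1$ points were selected, Corollary 2.4 with $w=\rho^2/2$ would give $m+1-s<k$, which is false.

Now let $\alpha=\gamma$, and suppose that the instance contains $m+1$ pairwise disjoint balls, of radii $r_1\le\dots\le r_{m+1}$. Put
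$$w_1=r_1(r_1+r_2),\qquad w_2=r_2(r_1+r_2),\qquad w_j=r_j^2\quad(j\ge3).$$
For $i\ne j$ we have $r_1r_2\le r_ir_j$, and hence $w_i+w_j\le(r_i+r_j)^2$. Also $\sum_jr_j^2/w_j=m$. Corollary 2.4 gives $m+1-m/\gamma<k$, which is again false.

When $d=1$, repeatedly select the smallest right endpoint of an unpierced interval. The intervals that supply these endpoints are pairwise disjoint, so at most $m$ points are selected. ∎

## B Proofs of Results from Section 3

We use the following fact twice:

$(\ast)$ *Among any three points of a ball of radius $R$, some two are within distance $\sqrt3R$.*

It follows from $\sum_{i<j}\|v_i-v_j\|^2\le3\sum_i\|v_i\|^2$, which holds for any three vectors.

### B.1 Classes and Cores

*Proof of Lemma 3.2.* Let $e$ be the unit vector from $u_i$ toward $u_j$. Since the cores are disjoint, $u_j-c_{ij}$ is a positive multiple of $e$, of length more than $\beta\rho_j$. By (4), $y$ lies within $\delta\rho_j/\beta$ of $u_j$.

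Let $e'$ be the unit vector in the direction of $y-c_{ij}$. It makes an acute angle with $e$, whose sine is at most $\delta/\beta^2\le13/144$. Thus $\langle e,e'\rangle\ge0.995$, and
$$\|y-y'\|\ge\langle e',y-y'\rangle=\|y-c_{ij}\|+\beta\rho_i\langle e',e\rangle+\langle e',u_i-y'\rangle\ge\|y-c_{ij}\|+\Big(0.995\beta-\frac\delta\beta\Big)\rho_i .$$
For $\delta\le1/13$ the last coefficient is at least $0.835>5/6$. ∎

This proof uses only (4) and the disjointness of the cores. It therefore applies to the classes of Lemma 3.4 too.

### B.2 Counting the Classes

*Proof of Lemma 3.3 in case (b).* Here $\delta=1/13$ and $\gamma=m=k$. For matched $i$ put $w_i=\delta^2\rho_i^2/4$, and for unmatched $j$ put $a_j=\beta\rho_j$. The matching is maximal, so unmatched cores are pairwise disjoint. Hence $\|u_j-u_l\|>a_j+a_l$ for distinct unmatched $j,l$.

Say that a matched $i$ *blocks* an unmatched $j$ if $\|u_j-u_i\|^2<a_j^2+w_i$. By (3) the left side exceeds $4w_i$, so blocking implies $w_i<a_j^2/3$.

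We claim that $i$ blocks at most two classes. Suppose that it blocks three, and write $v_j=u_j-u_i$ for these. For distinct $j,l$ among them,
$$2\langle v_j,v_l\rangle=\|v_j\|^2+\|v_l\|^2-\|u_j-u_l\|^2<2w_i-2a_ja_l .$$
Summing over the three classes gives the contradiction
$$\Big\|\sum_j\frac{v_j}{a_j}\Big\|^2<3-6+w_i\Big(\sum_j\frac1{a_j}\Big)^2<0 .$$
Thus at most $4p$ classes are blocked.

Put $w_j=3\delta^2\rho_j^2/4\le a_j^2$ for blocked $j$, and $w_j=a_j^2$ for the other unmatched $j$. Every pair of heads then satisfies $\|u_i-u_j\|^2\ge w_i+w_j$:

- for two unmatched classes, by disjointness;
- for a matched class and a matched or blocked class, by (3);
- for a matched class and an unblocked unmatched class, by the definition of blocking.

Let $\sigma=1-1/(\beta^2k)$. Corollary 2.4 gives
$$k>n-\frac1k\Big(\frac{n-2p}{\beta^2}+2p\cdot\frac4{\delta^2}+4p\cdot\frac4{3\delta^2}\Big)=(n-2p)\sigma+p\Big(2-\frac{40}{3\delta^2k}\Big).$$
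For $k\ge3000$ we have $40/(3\delta^2k)<0.76$ and $0.99<\sigma<1$. Therefore
$$k>(n-p)\sigma+0.24\,p.$$
On the other hand, $(k+1)\sigma=k+1-\frac{169}{144}(1+\frac1k)>k-0.18$. Since $n-p\ge k+1$, this forces $p=0$ and $n=k+1$. An empty maximal matching means that the cores are pairwise disjoint. ∎

*Proof of Lemma 3.4.* Number the classes so that $\rho_1\le\dots\le\rho_n$. A class with no smaller class nearby will receive a weight larger than its squared radius. This surplus will pay for slightly reduced weights on the other classes.

**Children and leaves.** Call $i$ a *child* of $j$ if $i<j$ and $\|u_i-u_j\|\le1.01\rho_j$. A class may be a child of several others. Since $\|u_i-u_j\|>\beta(\rho_i+\rho_j)$, a child has $\rho_i\le\rho_j/50$. A class without children is a *leaf*.

Starting from any class $i$ and passing repeatedly to a child, we reach a leaf, possibly $i$ itself. Fix one such leaf and call its head $u_i^*$. Summing a geometric series gives $\|u_i^*-u_i\|\le2\rho_i$.

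For a non-leaf $j$, let $\Delta_j$ be the diameter of the set $P_j=\{u_i^*:i\text{ is a child of }j\}$. We have $P_j\subseteq B(u_j,1.05\rho_j)$, and so $\Delta_j\le2.1\rho_j$.

**Points and weights.** For a leaf $j$, take $y_j=u_j$ and $w_j=1.01\rho_j^2$. For a non-leaf $j$, let $i_0$ be its child of least index. Let $y_j$ maximize $\|y-c_{i_0j}\|-\rho(y)$ over $y\in A_j$, and put
$$w_j=(\rho(y_j)-5\delta\Delta_j)^2 .$$
In both cases $\rho(y_j)^2/2\le w_j\le1.01\rho_j^2$.

**Separation.** Let $i<j$. First suppose that $i$ is not a child of $j$. Put $\tau=\rho_i/\rho_j\le1$ and $R=\max(1.01,1+\tau)\le2$. Then $\|u_i-u_j\|\ge(R-2\delta)\rho_j$, and so $\|y_i-y_j\|\ge(R-5\delta)\rho_j$ by (4). On $[0,1]$, the function $R^2-1.01(1+\tau^2)$ is smallest at $\tau=0.01$, where it exceeds $0.009>20\delta$. Hence
$$\|y_i-y_j\|^2\ge1.01(\rho_i^2+\rho_j^2)\ge w_i+w_j .$$

Now suppose that $i$ is a child of $j$. Write $c=c_{i_0j}$ and $c'=c_{ij}$. Then
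$$\|c-c'\|\le3\rho_{i_0}+\Delta_j+3\rho_i\le\Delta_j+6\rho_i .$$
Both points lie outside $D_j$. In particular, some $y'\in A_j$ has $\|y'-c'\|>\rho(y')$.

The gradient of $\psi(y)=\|y-c'\|-\|y-c\|$ is a difference of two unit vectors, and its norm is at most $2\|c-c'\|/\|y-c\|$. The segment from $y_j$ to $y'$ has length at most $2\delta\rho_j/\beta$, and it stays at distance at least $(\beta-\delta/\beta)\rho_j$ from $c$ and $c'$. Thus $|\psi(y_j)-\psi(y')|\le5\delta\|c-c'\|$. By the choice of $y_j$,
$$\begin{aligned}\|y_j-c'\|-\rho(y_j)&=\psi(y_j)+\|y_j-c\|-\rho(y_j)\\&\ge\psi(y')-5\delta\|c-c'\|+\|y'-c\|-\rho(y')\\&>-5\delta(\Delta_j+6\rho_i).\end{aligned}$$
Lemma 3.2 now gives
$$\|y_j-y_i\|\ge\sqrt{w_j}+(\tfrac56-30\delta)\rho_i\ge\sqrt{w_j}+\tfrac34\rho_i.$$
Since $\sqrt{w_j}\ge\rho_j/2\ge25\rho_i$, squaring gives $\|y_j-y_i\|^2\ge w_j+1.01\rho_i^2\ge w_j+w_i$.

**The sum.** A leaf contributes $1-1/101$ to $\sum_j\rho(y_j)^2/w_j$. A non-leaf contributes at most
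$$(1-5\delta\Delta_j/\rho_j)^{-2}\le1+20\delta\Delta_j/\rho_j.$$
Let $N$ be the number of leaves. As $20\delta\cdot5720<1/101$, it remains to prove that
$$\sum_{j\text{ non-leaf}}\Delta_j/\rho_j\le5720\,N.\tag{5}$$

List the heads of the leaves as $z_1,\dots,z_N$ in farthest-first order [11]. That is, each $z_h$ maximizes the distance to $\{z_1,\dots,z_{h-1}\}$ among the remaining heads. Call this distance $e_h$, with $e_1=\infty$. The sequence $(e_h)$ is nonincreasing.

Take $j$ with $\Delta_j>0$. The points with $e_h>\Delta_j/50$ form a prefix of the list, and every leaf head is within $\Delta_j/50$ of this prefix. Take two points of $P_j$ at distance $\Delta_j$, and replace each by a nearest point of the prefix. The replacements are distinct and at most $1.04\Delta_j$ apart. *Charge* $j$ to the later of the two, say $z_h$. Then
$$\Delta_j<50e_h,\qquad e_h\le1.04\Delta_j\le2.2\rho_j,\qquad\|z_h-u_j\|\le1.05\rho_j+\Delta_j/50\le1.1\rho_j .$$

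No three classes charged to $z_h$ have radii in one interval $[a,1.04a]$. Their heads would lie in $B(z_h,1.144a)$ and be pairwise more than $2\beta a$ apart. This contradicts $(\ast)$, because $1.144\sqrt3<1.99<2\beta$. All these radii are at least $e_h/2.2$, so the classes charged to $z_h$ satisfy
$$\sum_j\frac{\Delta_j}{\rho_j}\le50e_h\cdot\frac{2.2}{e_h}\cdot2\sum_{l\ge0}1.04^{-l}=5720 .$$
Summing over $h$ proves (5). ∎

*Proof of Lemma 3.3 in case (c).* Let $E_i=B(u_i,\delta\rho_i/20)\subseteq D_i$. These small balls are pairwise disjoint by (3). This time, say that a matched $i$ *blocks* an unmatched $j$ if $E_i$ meets $D_j$.

Again $i$ blocks at most two classes. To see this, put $a=19\delta\rho_i/20$, and suppose that $z\in E_i\cap D_j$. Then $\delta\rho_i<\|u_i-u_j\|\le\delta\rho_i/20+\rho_j$, so $\rho_j>a$. Shrink $B(u_j,\beta\rho_j)$ toward $z$ by the factor $a/\rho_j$. By convexity, the result is a ball of radius $\beta a$ inside $D_j$. Its center is within $a$ of $z$, and so within $20a/19$ of $u_i$. Three blocked classes would give three pairwise disjoint balls of this kind. That contradicts $(\ast)$, because $20\sqrt3/19<2\beta$.

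Replace each matched or blocked class $i$ by the class consisting of the single ball $E_i$. At most $6p$ classes are replaced, and all $n$ cores are now pairwise disjoint. Apply Lemma 3.4 to the new classes. In terms of its original radius, a replaced class has $\rho_i^2/w_i\le2(20/\delta)^2$. Corollary 2.4, applied to the original instance, therefore gives
$$k>n-\frac1\gamma\Big(n+\frac{4800\,p}{\delta^2}\Big)\ge n\Big(1-\frac1\gamma\Big)-0.48\,p,$$
where the last step uses $\gamma\ge10^{20}$.

Write $n=m+1+r$, so that $r\ge p\ge0$. Since $m(1-1/\gamma)=k-1$, the right side is at least
$$k-1/\gamma+r(0.52-1/\gamma).$$
This exceeds $k$ if $r\ge1$. Hence $r=p=0$. ∎

### B.3 Removing the Last Center

*Proof of Lemma 3.5.* Let $c$ minimize $\max_y\|y-c\|/\rho(y)$, where $y$ ranges over the centers of the given balls, and let $\lambda$ be the minimum. The balls have no common point, so $\lambda>1$. The point $c$ lies in the convex hull of the points attaining the maximum, since otherwise a small step toward that hull would decrease the maximum. This gives $\pi$.

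Let $y$ have distribution $\pi$, and put $\xi=(y-c)/\lambda$. Then $\mathbb E\xi=0$, $\|\xi\|=\rho(y)$ and $\mathbb E\|\xi\|^2=V$. Fix $z$ and put $\zeta=(z-c)/\lambda$. Since $\|y-z\|\ge\|\xi-\zeta\|$,
$$\mathbb E\big(V+\rho(y)^2-\|y-z\|^2\big)_+\le\mathbb E\big(V+2\langle\xi,\zeta\rangle-\|\zeta\|^2\big)_+ .$$
We must show that the right side is at most $V$.

Let $I$ be the indicator that the quantity in parentheses on the right is positive. We may assume that $P=\mathbb EI>0$. Put $v=\mathbb E[I\xi]=\mathbb E[(I-P)\xi]$. By Cauchy–Schwarz, $\|v\|^2\le P(1-P)V$. The right side equals
$$PV+2\langle v,\zeta\rangle-P\|\zeta\|^2\le PV+\|v\|^2/P\le V .$$
So the triples form a certificate. Its value is $(V+V-V/\gamma)/V=2-1/\gamma$. ∎

*Proof of Lemma 3.6.* The set $C^{(j)}$ pierces every class other than $A_j$. Suppose that it fails for each $j\ge3$. Then there are points $y_j\in A_j$ with $\|y_j-c_{ij}\|>\rho(y_j)$ for all $i\ne j$. By Lemma 3.2, for every $i<j$ and $y\in A_i$,
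$$\|y_j-y\|^2\ge\rho(y_j)^2+\tfrac53\rho_i\rho_j+\tfrac{25}{36}\rho_i^2 .\tag{6}$$

The balls of $A_1\cup A_2$ have no common point. Take their certificate from Lemma 3.5, and let $\xi$ be as in its proof. We first bound $V$, which is the variance of $\xi$.

Split this variance into its parts within and between the two classes. By (4) and $\lambda>1$, the part within the classes is at most
$$\sum_{i=1,2}\ \sum_{y\in A_i}\pi_y\|y-u_i\|^2\le\delta^2V .$$
In particular, both classes have positive probability. Call these probabilities $p_1,p_2$, and let $\xi_1,\xi_2$ be the conditional means of $\xi$. From $p_1\xi_1+p_2\xi_2=0$ we get $p_1\|\xi_1\|=p_2\|\xi_2\|$. So the part between the classes is
$$p_1\|\xi_1\|^2+p_2\|\xi_2\|^2=\|\xi_1\|\,\|\xi_2\|\le\rho_1\rho_2/\beta^2 .$$
As $\delta\le1/13$, it follows that
$$V\le\frac{\rho_1\rho_2}{\beta^2(1-\delta^2)}\le1.181\,\rho_1\rho_2 .$$

Now add the triples $(y_j,\rho(y_j)^{-2},\rho(y_j)^2)$ to the certificate, for $j=3,\dots,m+1$ in turn. When $y_j$ is added, every point $y$ already present lies in some $A_i$ with $i<j$. Since $\rho_1\rho_2\le\rho_i\rho_j$ and $\rho_i\le\rho_j$,
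$$b_y\le\rho(y)^2+V\le1.174\,\rho_i^2+1.181\,\rho_i\rho_j\le\tfrac{25}{36}\rho_i^2+\tfrac53\rho_i\rho_j .$$
The last step uses $1.174-\frac{25}{36}<0.48<\frac53-1.181$. By (6), $\|y_j-y\|^2\ge\rho(y_j)^2+b_y$. So the second part of Lemma 2.3 applies at every step.

The final certificate has value
$$2-\frac1\gamma+(m-1)\Big(1-\frac1\gamma\Big)=m+1-\frac m\gamma=k,$$
which contradicts the first part of Lemma 2.3. ∎

### B.4 Combining the Components

*Proof of Theorem 3.1.* In case (a), admissibility is Theorem 2.5. In cases (b) and (c), the set returned in step 3 of Algorithm 2 has at most $m$ points and meets every core. If step 4 is reached, Lemmas 3.3 and 3.6 show that it finds a piercing set of $m$ points. Theorem 2.2 now gives the regret bound, and Theorem 2.1 shows that $\alpha^*=\gamma$.

It remains to bound the running time. The expression in (1) is piecewise linear in $b$, so $F_{\mu_t}$ is computed by checking its breakpoints.

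To find a common point of a family of balls, or to decide that there is none, minimize $\max_y(\|y-c\|^2-\rho(y)^2)$ over $c$. The minimizer lies in the convex hull of at most $d+1$ affinely independent points attaining the maximum. It is the unique point of their affine hull at which their terms are equal, so it solves a linear system. Trying all such subsets takes $|G|^{O(d)}=T^{O(d^2)}$ operations. There are at most $|G|^2$ such tests per round, and all other steps are polynomial in $|G|$. ∎

### B.5 Geometric Consequences

*Proof of Corollary 3.7.* Let $f(x)=\mathbb E\,\ell(S,x)$. The function $\sqrt f$ is finite and $1$-Lipschitz. Let $\mu$ be the expectation of the counting measure of $S$. Taking expectations in (2) gives $F_\mu\le f$.

Let $y_1,y_2,\dots$ be dense in $\mathbb R^d$. By admissibility, for each $N$ there is an $m$-tuple $C_N$ with $\ell(C_N,y_i)\le\gamma f(y_i)+1/N$ for all $i\le N$. Pass to a subsequence along which each of the $m$ points either converges or tends to infinity. The set $C$ of finite limits satisfies $\ell(C,y_i)\le\gamma f(y_i)$ for all $i$. By continuity the inequality holds everywhere.

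For sharpness, take the points $a_i$ and radii $r_i$ of Appendix A.1. Let $S$ consist of $a_0$ and a uniformly random set of $k-1$ of the other points. Then $f(a_0)=0$, and $f(a_i)\le a_i^2/\gamma$ for $i\ge1$. Any set $C$ of $m$ points misses some $B(a_i,r_i)$. At that point,
$$\ell(C,a_i)>r_i^2\ge(1-3/M)^2\gamma f(a_i).$$
Let $M\to\infty$. ∎

*Proof of Proposition 3.8.* Let $v_d$ be the volume of the unit ball. The adversary always presents a point of the box farthest from $C_t$, at distance $R_t$ say. The balls of radius $R_t$ centered on $C_t+\mathbb Z^d$ cover $\mathbb R^d$, so $mv_dR_t^d\ge\theta_d$. Hence
$$L_T\ge T\,\big(\theta_d/(mv_d)\big)^{2/d}.$$

Fix $\varepsilon>0$, and let $S$ consist of $k$ independent uniform points of $[-\varepsilon,1+\varepsilon]^d$. For $x\in[0,1]^d$ and $r\le\varepsilon$,
$$\Pr\big(\operatorname{dist}(x,S)>r\big)\le\exp\big(-kv_dr^d/(1+2\varepsilon)^d\big).$$
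Integrating against $2r\,dr$ shows that, for fixed $d$ and $\varepsilon$,
$$\frac{\mathrm{OPT}}T\le\sup_{x\in[0,1]^d}\mathbb E\,\ell(S,x)\le\Gamma(1+2/d)\,(1+2\varepsilon)^2(kv_d)^{-2/d}+e^{-\Omega(k)} .$$
For $d\ge2$ we have $\Gamma(1+2/d)\le1$. Any factor below the ratio of the two bounds incurs linear regret. Setting $m=dk$, and letting $k\to\infty$ and then $\varepsilon\to0$, proves the first statement.

For $m=dk$ we have $\gamma\to d/(d-1)$. So $\alpha^*=\gamma$ would give $\theta_d\le d\,\big(d/(d-1)\big)^{d/2}\le2d$. ∎
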